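# Trust the Ratings, Check the Rankings: The Price of Uniform Dominance under Arbitrary Miscalibrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shah showed that arbitrarily miscalibrated ratings can strictly and uniformly outperform every estimator that uses only rankings. They asked whether this guarantee can be combined with higher accuracy when reviewers follow a simple model. We answer the question for their problem of ranking $n$ items, under both the 0-1 loss and the Kendall-tau distance.

On a scale with $K\le \exp(\exp(cn))$ points, *any* estimator can be made uniformly dominant by holding out an $O((\log n+\log\log K)/n)$ fraction of the reviews. The conversion essentially preserves its probability of exact recovery or the order of its Kendall-tau risk. The same construction handles additive biases on an unbounded scale, where it attains the information-theoretic threshold for exact recovery.

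We also prove a matching lower bound. For $K\ge\exp(\exp(Cn))$, there are models in which the ranking can be estimated far more accurately than from ordinal data, yet every uniformly dominant estimator gains at most $e^{-n}$ on average.

## 1 Introduction

> *"Essentially, all models are wrong, but some are useful."* [BD87]
>
> *"[I]f anyone was to assign numerical scores to candidates, or research papers she would most likely use integer scores less than 100 and possibly even smaller than 10."* [GST23]

Consider a program chair who must rank papers from reviewers' scores. She suspects that each reviewer simply adds a personal offset to the true quality. If so, subtracting the offsets gives the exact ranking. If not, it may give a much worse answer than ignoring the numbers and keeping each reviewer's preferences. Can she have the exact ranking when her model is right, and lose nothing at all when it is wrong?

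Wang and Shah [WS19] established the second half of this wish. With no assumption on the reviewers beyond monotonicity, they constructed cardinal estimators whose risk is strictly below that of every ordinal estimator, on every instance. Their ranking estimator only exchanges adjacent items in an ordinal estimate, so it can be far from exact even when all reviewers agree. Their third open problem asks for "win-win" estimators, which keep uniform dominance and also adapt to simple models of miscalibration.

A natural attempt is to fit the model and check the result on held-out reviews. However, a check occasionally accepts a bad ranking, and uniform dominance leaves no slack for this. An adversary can make the advantage of any cardinal estimator arbitrarily small, so even an exponentially unlikely mistake can destroy the guarantee.

This leads to two questions:

- Can an estimator designed for an arbitrary model be made uniformly dominant without losing its accuracy?
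- Are there models whose information no uniformly dominant estimator can use?

We show that both answers depend on the size of the rating scale, and that the transition occurs at $\exp(\exp(\Theta(n)))$ points. Below this size, every estimator can be converted. Above it, uniform dominance can force an estimator to give up essentially all the benefit of a correct model.

Our construction trusts the model only when the data certify that a small gain is available on the same instance. The certificate is weak: it suffices that the score differences of two reviewers are within a factor $K$ of each other. We turn such a certificate into a gain of order $1/\log K$, up to polynomial factors in $n$, and this gain pays for the errors of the check. The lower bound hides a checksum inside a nearly uninformative distribution of calibration functions.

Our scope is the ranking setting of [WS19], in which each reviewer scores a random pair of items without noise. We have not optimized the constants.

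## 2 Preliminaries

There are $n>2$ items and $m$ reviewers. Write $N=\binom n2$ and $p=m/N$, and assume $1<m<N$. A ranking is a bijection from the items to $[n]=\{1,\dots,n\}$, with higher ranks for better items. The true ranking $\sigma^*$ is uniformly random. Independently, the reviewers receive $m$ pairs of items, drawn uniformly without replacement.

An *instance* $F$ consists of values $x_1<\dots<x_n$ and strictly increasing functions $f_1,\dots,f_m:\mathbb R\to\mathbb R$. Reviewer $j$ gives the score $f_j(x_r)$ to the item of rank $r$. There are two kinds of estimators, both possibly randomized:

- An **ordinal** estimator sees the list $\mathcal B$ of the $m$ pairs, with the better item of each pair marked.
- A **cardinal** estimator also sees the scores.

The Kendall-tau distance $d(\sigma,\tau)$ counts the pairs that $\sigma$ and $\tau$ order differently. The risks of an estimator $\delta$ are
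$$R_{01}(\delta,F)=\mathbb P(\delta\ne\sigma^*),\qquad R_{\rm KT}(\delta,F)=\mathbb E\,d(\delta,\sigma^*).$$
The risks of an ordinal estimator do not depend on $F$. We denote their smallest possible values by $1-P_0$ and $R_0$, respectively.

**Definition 1 (Gain and safety).** Fix one of the two losses. The *gain* of an estimator on $F$ is the smallest ordinal risk minus its own risk on $F$. The estimator is *safe* if its gain is nonnegative on every instance, and *strictly safe* if its gain is positive on every instance.

Strict safety amounts to strict uniform dominance over all ordinal estimators in the sense of [WS19]. That definition also lets the adversary choose a different instance for each true ranking. To cover this, relabel the items uniformly at random before running the estimator. This leaves $R(\delta,F)$ unchanged and makes it the risk conditional on every true ranking.

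Let $\operatorname{topo}(\mathcal B)$ be the set of *topological orderings*, that is, the rankings consistent with $\mathcal B$, and let $T=|\operatorname{topo}(\mathcal B)|$. All pairs $(\mathcal B,\sigma)$ with $\sigma\in\operatorname{topo}(\mathcal B)$ are equally likely. Hence $P_0=\mathbb E[1/T]$, as in [WS19, Lemma 1], and every estimator satisfies
$$\mathbb P(\delta=\sigma^*)=P_0\cdot\operatorname*{avg}_{\mathcal B}\sum_{\sigma\in\operatorname{topo}(\mathcal B)}\mathbb P(\delta=\sigma\mid\mathcal B,\sigma^*=\sigma),\tag{1}$$
where the average is uniform over all possible lists. Logarithms are natural.

## 3 Main results

This section states the results. Their proofs are in Section 4.

### 3.1 Calibrated reviewers

We start with the simplest model, in which all reviewers share one calibration function. For the 0-1 loss, no check of this model is needed.

The *greedy estimator* gives each item its mean score, or $0$ if it was not reviewed, and fills the ranks from the bottom. An unplaced item is *available* if every item that it beat has been placed. The next rank goes to the available item with the smallest mean score, with ties broken by index.

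**Theorem 1.** *The greedy estimator is safe for the 0-1 loss. If $f_1=\dots=f_m$ and every item is reviewed, it outputs the true ranking.*

Running the estimator of [WS19, Theorem 5] instead, with an arbitrarily small positive probability, makes the greedy estimator strictly safe.

### 3.2 Arbitrary models

From now on, $n$ is sufficiently large and $64n\le m\le N/2$.

The *gap* of a reviewer is the higher of her two scores minus the lower. The observed scores are *$K$-comparable* if, whichever two reviewers are ignored, some two of the others have gaps within a factor $K$ of each other. An instance is *$K$-regular* if it always produces $K$-comparable scores. Here are two examples.

- **Finite scales.** Every instance with scores in $[K]$ is $K$-regular.
- **Scale-and-shift biases.** Let $f_j(x)=a_j\phi(x)+b_j$, where $\phi$ is strictly increasing and $\max_j a_j/\min_j a_j\le K/n$. The instance is $K$-regular for all shifts and item values. Indeed, any $m-2$ pairs contain a cycle, and on a cycle the largest difference of $\phi$-values is at most $n$ times the second largest.

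Let $\delta$ be any cardinal estimator that uses only the first $m-h$ reviews. Set
$$\alpha=10^{-4},\qquad D=\alpha n/p.$$
Our estimator $\widetilde\delta$ uses a *fallback estimator*, specified in Section 4.2.2. The fallback is an optimal ordinal estimator that breaks one tie using the ratio of two reviewers' gaps.

1. Run $\delta$ to obtain a ranking $\widehat\tau$. Let $v_0$ and $v_1$ count the comparisons that it violates among the first $m-h$ and the last $h$ reviews, respectively.
2. *Accept* $\widehat\tau$ if the scores are $K$-comparable, $v_0\le D/2$, and $v_1\le hD/(4N)$.
3. Produce the output according to the loss.
   - **Kendall-tau distance.** Output $\widehat\tau$ if it is accepted. Otherwise run the fallback.
   - **0-1 loss.** With probability $1/n$, run the fallback. Otherwise, check whether $\widehat\tau$ is accepted and $T\ge1/(nP_0)$. If so, output $\widehat\tau$ with probability $1-1/n$, and a uniformly random ranking within distance $D$ of it with probability $1/n$. If not, output a uniformly random topological ordering.

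**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $K\ge3$ and*
$$C\,\frac mn(\log n+\log\log K)\le h\le \frac m2.\tag{2}$$
*For every $\delta$, each version of $\widetilde\delta$ is strictly safe for its loss. Moreover, on every $K$-regular instance $F$:*

*(a) The 0-1 version satisfies $R_{01}(\widetilde\delta,F)\le R_{01}(\delta,F)+3/n$.*

*(b) The Kendall-tau version satisfies $R_{\rm KT}(\widetilde\delta,F)\le C\,R_{\rm KT}(\delta,F)+n^2e^{-n}$. It outputs the true ranking whenever its call to $\delta$ does.*

Strict safety holds on all real-valued instances, regular or not. The Kendall-tau version runs in polynomial time, apart from one call to $\delta$ and one to an optimal ordinal estimator. We make no claim of efficiency for the 0-1 version.

We can now answer the program chair's question.

**Corollary 1.** *Let $m=\frac n2(\log n+\omega_n)\le N/2$. If $\omega_n\to\infty$, then for either loss there is a strictly safe estimator that recovers $\sigma^*$ with probability $1-o(1)$, uniformly over all instances with $f_j(x)=x+b_j$. If $\omega_n\to-\infty$, every estimator, safe or not, succeeds with probability $o(1)$.*

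For comparison, the ranking estimator of [WS19] outputs one of at most $2^n$ rankings determined by $\mathcal B$. Near this threshold, its success probability is therefore at most $2^nP_0\le n^{-(1-o(1))n}$, by Lemma 1 below.

### 3.3 A matching lower bound

Condition (2) allows $h=\lfloor m/2\rfloor$ whenever $\log\log K\le cn$, for a small constant $c$. We now show that this range is optimal up to the constant, for every possible construction.

**Theorem 3.** *There is an absolute constant $C'$ such that the following holds when $4n\log n\le m\le N/2$. In each case below, there are a finite set $\mathcal M$ of instances and an estimator $\delta$ that uses only the first $\lceil m/2\rceil$ reviews. The instances have $f_j(x)=a_jx+b_j$ and scores in $[K]$.*

*(a) If $\log\log K\ge C'n$, then $R_{01}(\delta,F)\le2/n^3$ for all $F\in\mathcal M$. Yet every estimator that is safe for the 0-1 loss has average gain at most $e^{-n}$ on $\mathcal M$.*

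*(b) If $0<\varepsilon\le1/2$ and $\log\log K\ge C'n\log(1/\varepsilon)$, then $R_{\rm KT}(\delta,F)\le\varepsilon R_0+1/n$ for all $F\in\mathcal M$. Yet every estimator that is safe for the Kendall-tau distance has average gain at most $e^{-n}$ on $\mathcal M$.*

*Both conclusions hold even if safety is required only for instances with scores in $[K]$.*

In case (a), safety reduces the attainable success probability from nearly one to an exponentially small number. In case (b), a small fixed $\varepsilon$ rules out any given constant in Theorem 2(b). In particular, no universal conversion exists on the unrestricted real-valued scale of [WS19].

### 3.4 Connections to the literature

The random threshold in our fallback is due to Cover [Cov87]. Wang and Shah [WS19] used a closely related rule to order items that the ordinal data cannot distinguish, and we follow their approach. Later work on calibration includes least-squares methods [TWBX21], privacy tradeoffs [DKWS22], and the projection of model scores onto a consensus ranking [XLWZ26]. To our knowledge, none of it combines model-based accuracy with uniform dominance over ordinal estimators.

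Gravin, Sun and Tang [GST23] show that numbers from a large enough range are almost useless for ordinal tasks. They also exhibit tasks where the cardinal advantage decays only as an iterated logarithm of the range. Two of our ingredients have counterparts there: extracting information from the magnitudes of gaps, and hiding ranks by a random scale and shift. Their bounds concern the worst-case advantage. Ours concern the advantage on favorable instances, subject to never losing elsewhere.

Doing well on a submodel under a global risk constraint is a classical problem in decision theory [HL52, Bic83, BL96], and hold-out validation is standard. The proof of Theorem 1 resembles the moving-knife procedure [DS61]. The checksum in Theorem 3 uses the idea of coding with side information [SW73].

## 4 Proofs

We use two facts about sampling without replacement. First, a uniformly random set of $t$ pairs avoids $k$ given pairs with probability at most $(1-t/N)^k$. Second, a continuous convex function of a hypergeometric variable has expectation at most that for the corresponding binomial variable [Hoe63, Theorem 4]. In particular, a hypergeometric variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

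### 4.1 Proof of Theorem 1

Fix $F$ and $\mathcal B$. By (1), it suffices to find one $\sigma\in\operatorname{topo}(\mathcal B)$ on which the greedy estimator is correct.

Let $y_i(r)$ be the mean score that item $i$ would receive from its reviewers if it had rank $r$. This is nondecreasing in $r$. For $r=1,\dots,n$, give rank $r$ to the available item that minimizes $y_i(r)$, with ties broken by index. This defines a topological ordering $\sigma$.

Suppose that $\sigma^*=\sigma$ and that the estimator has filled the first $r-1$ ranks correctly. Let $i$ be the item of rank $r$. Every other available item $i'$ has observed mean score
$$y_{i'}(\sigma(i'))\ge y_{i'}(r)\ge y_i(r),$$
and equality throughout forces $i<i'$. The estimator therefore chooses $i$, and by induction it outputs $\sigma$.

If the reviewers share one function and all items are reviewed, the worst unplaced item is always available and has the smallest mean score. This proves the second claim. ∎

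### 4.2 Proof of Theorem 2

We state two lemmas, deduce the theorem, and then prove the lemmas.

For an integer $1\le w\le1/p$, split $[n]$ into consecutive blocks with sizes between $w$ and $2w-1$. A *grading* $\gamma$ assigns the items to blocks, filling each block exactly. It *reverses* a pair if it puts the truly better item in a strictly lower block. Let $\operatorname{rev}(\gamma)$ count these pairs. At most $n(w-1)$ pairs of items share a block.

Let $V$ be the number of rankings within distance $D$ of a given ranking.

**Lemma 1.**

*(a) We have $\sum_\gamma(1-p/2)^{\operatorname{rev}(\gamma)}\le(2e^3/(pw))^n$.*

*(b) We have $P_0\le(2ep)^n$ and $VP_0\le e^{-n/10}$. Consequently $R_0\ge D/2$.*

*(c) With probability at least $1-e^{-n}$, every topological ordering is within distance $12n/p$ of $\sigma^*$.*

Thus $R_0$ has order $n/p$, the rate known for noisy sorting [MWR18].

Call an instance *active* if it produces $K$-comparable scores with positive probability.

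**Lemma 2.** *For each loss, there is a strictly safe fallback estimator. For an absolute constant $C_1$, its gain on every active instance is at least*
$$\frac{P_0}{n^{C_1}\log K}\quad\text{for the 0-1 loss},\qquad\frac1{n^{C_1}\log K}\quad\text{for the Kendall-tau distance}.$$
*The Kendall-tau fallback outputs one of at most $n^2$ topological orderings determined by $\mathcal B$.*

**Step 1: Errors of the check.** Write $\widehat d=d(\widehat\tau,\sigma^*)$. Condition on $\sigma^*$, the first $m-h$ pairs and $\widehat\tau$. Then $v_1$ is hypergeometric with mean $h(\widehat d-v_0)/(N-m+h)$. If $\widehat d>D$ and $v_0\le D/2$, this mean is at least $hD/(2N)$. Hence
$$\mathbb P(\text{accept and }\widehat d>D)\le\eta:=\exp\Big(-\frac{\alpha hn}{16m}\Big).\tag{3}$$
By (2), we have $e^{-n/10}\le\eta\le(n\log K)^{-\alpha C/16}$. Choose $C$ large enough that
$$n^4\eta<\frac1{n^{C_1}\log K}.\tag{4}$$

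**Step 2: Safety for the Kendall-tau distance.** On an inactive instance, $\widetilde\delta$ is the fallback, so its gain is positive.

On an active instance, $\widetilde\delta$ can do worse than the fallback only on the event in (3), or when the fallback is within distance $D$ of $\sigma^*$. The latter has probability at most $n^2\,\mathbb E[V/T]=n^2VP_0\le n^2\eta$. The excess risk over the fallback is therefore at most $N(1+n^2)\eta\le n^4\eta$. By (4), this is less than the fallback's gain.

**Step 3: Safety for the 0-1 loss.** Consider the branch that does not run the fallback, and condition on $\mathcal B$, $\sigma^*$ and $\widehat\tau$. If this branch outputs a random topological ordering, it succeeds with probability $1/T$. Otherwise $\widehat\tau$ is accepted and $1/T\le nP_0$, and there are two cases.

- If $\widehat d\le D$, the random perturbation gives success probability at least $1/(nV)$. By Lemma 1(b), this is at least $nP_0\ge1/T$.
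- If $\widehat d>D$, the success probability is at least $0\ge1/T-nP_0$.

The branch thus succeeds with probability at least $P_0-nP_0\eta$. On an inactive instance, it succeeds with probability exactly $P_0$. The fallback contributes a $1/n$ fraction of its own gain. This contribution is always positive, and by (4) it exceeds $nP_0\eta$ on active instances.

**Step 4: Accuracy.** Let $F$ be $K$-regular. If $\widehat\tau=\sigma^*$, then $\widehat\tau$ is accepted, and the Kendall-tau version outputs it. The 0-1 version also outputs it, unless it runs the fallback, perturbs the ranking, or finds $1/T>nP_0$. Each of these events has probability at most $1/n$, the last by Markov's inequality. This proves (a).

For (b), let $R=R_{\rm KT}(\delta,F)$. We have $\mathbb Ev_0\le R$ and $\mathbb Ev_1\le2hR/N$. By Markov's inequality, rejection has probability at most $10R/D$. Lemma 1(c) now gives
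$$R_{\rm KT}(\widetilde\delta,F)\le R+\frac{12n}p\cdot\frac{10R}D+Ne^{-n}\le\Big(1+\frac{120}\alpha\Big)R+n^2e^{-n}.\qquad∎$$

#### 4.2.1 Proof of Lemma 1

Write $[k]_q=1+q+\dots+q^{k-1}$ and $[k]_q!=[1]_q\cdots[k]_q$. If the block sizes are $w_1,w_2,\dots$, MacMahon's formula for inversions of multiset permutations [Sta12, Section 1.7] states that
$$\sum_\gamma q^{\operatorname{rev}(\gamma)}=\frac{[n]_q!}{\prod_i[w_i]_q!}.\tag{5}$$
For $0<q<1$, the numerator is at most $(1-q)^{-n}$.

**(a)** Take $q=1-p/2\ge e^{-p}$. For $k<2w$, we have $[k]_q\ge kq^{2w}\ge k/e^2$. Hence $[w_i]_q!\ge(w/e^3)^{w_i}$, and (5) gives the claim.

**(b)** An acyclic orientation of a graph is determined by its out-degrees. Indeed, if two such orientations had equal out-degrees, the edges on which they differ would contain a directed cycle. By the inequality of arithmetic and geometric means, each assignment therefore admits at most $(1+2m/n)^n\le(2pn)^n$ lists $\mathcal B$. It follows that $P_0\le(2pn)^n/n!\le(2ep)^n$.

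Next, let $Y$ count the unreviewed pairs among the rank pairs $\{1,2\},\{3,4\},\dots$. These pairs can be exchanged independently, so $T\ge2^Y$. Comparison with a binomial variable gives $P_0\le\mathbb E\,2^{-Y}\le(3/4)^{\lfloor n/2\rfloor}$.

With singleton blocks, (5) gives $V\le q^{-D}(1-q)^{-n}$. If $p\le1/40$, take $q=1-20p$ to get
$$VP_0\le e^{40\alpha n}(e/10)^n.$$
If $p>1/40$, take $q=1/100$ to get
$$VP_0\le100^{40\alpha n}(100/99)^n(3/4)^{\lfloor n/2\rfloor}.$$
Both bounds are at most $e^{-n/10}$. An ordinal estimator lands within distance $D$ of $\sigma^*$ with probability at most $VP_0\le1/2$, so $R_0\ge D/2$.

**(c)** Take $w=\lfloor1/p\rfloor$, so that $pw\ge1/2$. A topological ordering at distance more than $12n/p$ from $\sigma^*$ induces a grading that reverses at least $11n/p$ pairs, none of them reviewed. Since $1-p\le(1-p/2)^2$, a union bound and (a) show that such a grading exists with probability at most
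$$(1-p/2)^{11n/p}(4e^3)^n\le e^{-n}.\qquad∎$$

#### 4.2.2 Proof of Lemma 2

**Step 1: A threshold rule.** Draw $\theta$ with density $e^{-|\theta|/\log K}/(2\log K)$. Consider reviewers $j,j'$ with disjoint pairs. Let $s$ be the logarithm of the ratio of the gap of $j$ to the gap of $j'$.

Give weight $+1$ to the better item of $j$ and the worse item of $j'$. Give weight $-1$ to their other two items, and weight $0$ to all remaining items. If item $i$ has larger weight than item $i'$, the *threshold rule* declares $i$ better than $i'$ exactly when $s>\theta$.

Suppose that two topological orderings $\sigma^+$ and $\sigma^-$ differ by exchanging $i$ and $i'$, with $i$ higher in $\sigma^+$. Raising an item of weight $+1$ increases $s$, and so does lowering an item of weight $-1$. The corresponding values of $s$ therefore satisfy $s^+>s^-$ on every instance. The probabilities that the rule is correct under $\sigma^+$ and under $\sigma^-$ add up to
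$$1+\mathbb P(s^-\le\theta<s^+).\tag{6}$$
We call the last term the *margin*. It is always positive.

**Step 2: Active instances have a large margin.** For a pair of ranks $e=\{r<r'\}$, write $g_j(e)=f_j(x_{r'})-f_j(x_r)$. We need three definitions.

- A *position* is an ordered pair $z=(e,e')$ of disjoint rank pairs in which both lower endpoints lie below both upper endpoints.
- A *move* $(z,r)$ is an exchange of the ranks $r,r+1$ that turns $z$ into a different position.
- A *probe* $(j,j',z,r)$ consists of two distinct reviewers and a move.

A move shifts one endpoint, exchanges the two lower endpoints, or exchanges the two upper endpoints. In particular, neither $e$ nor $e'$ equals $\{r,r+1\}$. If $j$ and $j'$ hold $e$ and $e'$, then the items of ranks $r$ and $r+1$ have different weights.

Set $s(z)=\log(g_j(e)/g_{j'}(e'))$. The margin of a probe is the probability that $\theta$ lies between the values of $s$ before and after the move. Let $\mu(F)>0$ be the largest margin of a probe. We claim that
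$$\mu(F)\ge\frac1{15n^4\log K}\qquad\text{for every active }F.\tag{7}$$

Take an outcome with $K$-comparable scores, and ignore any reviewers of the rank pairs $\{1,2\}$ and $\{n-1,n\}$. We obtain reviewers $j\ne j'$ and rank pairs $e_0,e_0'$, different from those two pairs, such that $s_0=\log(g_j(e_0)/g_{j'}(e_0'))$ satisfies $|s_0|\le\log K$.

Let $o=\{1,n\}$. Among the pairs inside $\{2,\dots,n-1\}$, let $e_1$ minimize $g_j$ and let $e_1'$ minimize $g_{j'}$. The interval spanned by $e_0$ contains such an inner pair. The interval spanned by $o$ contains both $\{2,3\}$ and $\{3,4\}$. Hence
$$g_j(e_1)\le g_j(e_0)\le g_j(o),\qquad g_j(o)\ge2g_j(e_1),$$
and likewise for $j'$. The positions $z_-=(e_1,o)$ and $z_+=(o,e_1')$ therefore satisfy
$$s(z_-)\le s_0\le s(z_+),\qquad s(z_+)-s(z_-)\ge\log4>1.$$
So $[s(z_-),s(z_+)]$ contains a unit interval inside $[-2\log K,2\log K]$. It contains $\theta$ with probability at least $1/(15\log K)$.

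Any two positions are joined by moves: slide the lower endpoints to $1,2$, slide the upper endpoints to $n-1,n$, and exchange them as needed. There are at most $n^4$ positions, so some path from $z_-$ to $z_+$ has at most $n^4$ moves. The intervals traversed by $s$ along this path cover $[s(z_-),s(z_+)]$. This proves (7).

**Step 3: The fallback for the 0-1 loss.** Draw one of the at most $n^9$ probes $(j,j',z,r)$ uniformly, and write $z=(e,e')$. Say that $\mathcal B$ *fits* the probe if it has a topological ordering under which $j,j'$ hold the rank pairs $e,e'$ and nobody holds $\{r,r+1\}$.

If $\mathcal B$ fits, fix such an ordering. Exchanging the ranks $r,r+1$ gives a second topological ordering, and the fallback chooses between the two by the threshold rule. If $\mathcal B$ does not fit, the fallback outputs a fixed topological ordering. By (6), the inner sum in (1) is one plus the margin when $\mathcal B$ fits, and one otherwise.

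Every list can be made to fit by changing at most five entries. To see this, fix a topological ordering $\tau$ of the list and give $j,j'$ the pairs with $\tau$-ranks $e,e'$. Move any other reviewer holding $e$, $e'$ or $\{r,r+1\}$ to an unused pair different from these three. Orient all new pairs according to $\tau$.

At most $(mn^2)^5\le n^{20}$ lists are within five changes of a given list. Thus at least an $n^{-20}$ fraction of the lists fit each probe. By (1), the gain is at least $n^{-29}P_0\,\mu(F)$.

**Step 4: The fallback for the Kendall-tau distance.** Let $\rho$ be the output of a deterministic optimal ordinal estimator. Exchanging two wrongly ordered items reduces the Kendall-tau distance by at least one; see [WS19, proof of Lemma 2]. Hence $\rho$ is a topological ordering.

Call two items *twins* if, in the transitive closure of $\mathcal B$, they have the same items above them and the same items below them. Exchanging twins maps $\operatorname{topo}(\mathcal B)$ to itself.

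Draw $(j,j',i,i')$ uniformly from $[m]^2\times[n]^2$. Call this draw *valid* if $j,j'$ hold disjoint pairs, $i,i'$ are twins, and $i$ has the larger weight. For a valid draw, the fallback orders $i,i'$ within their two places in $\rho$ by the threshold rule. Otherwise it outputs $\rho$.

Given a valid draw, $\operatorname{topo}(\mathcal B)$ splits into pairs $\{\sigma^+,\sigma^-\}$. Within each pair, by symmetry, ordering $i,i'$ correctly costs the same amount $a$ under both rankings. Ordering them incorrectly costs $a+b$ under both, where $b\ge1$. The total loss of $\rho$ over the pair is $2a+b$. By (6), the fallback reduces this total by $b$ times the margin.

Every contribution to the gain is thus nonnegative. Keeping only those from a probe $(j,j',(e,e'),r)$ of largest margin, we find that the gain is at least
$$\tfrac12n^{-6}\mu(F)\,\mathbb P(E).\tag{8}$$
Here $E$ is the event that $j,j'$ hold $e,e'$ and that the items of ranks $r,r+1$ are twins.

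**Step 5: Twins are not too rare.** We show that $\mathbb P(E)\ge n^{-O(1)}$. Identify items with their true ranks, and let $G$ be the set of reviewed pairs. Let $Z$ consist of $r-1$, $r+2$ and the endpoints of $e,e'$, restricted to $[n]\setminus\{r,r+1\}$.

First require $G$ to contain $e$, $e'$ and all pairs joining $r$ or $r+1$ to $Z$. There are at most $14$ required pairs, so this has probability at least $N^{-14}$. Condition on it.

Next explore upward, starting from $U=\{r+2\}$. For $v=r+3,\dots,n$, test the pairs $\{u,v\}$ with $u\in U$ one at a time, stopping at the first that lies in $G$. If one is found, add $v$ to $U$. Otherwise call $v$ *missed*. Explore downward from $r-1$ in the same way. Skip a direction if its starting rank does not exist.

At most $n$ tests succeed. Given the past, each test therefore succeeds with probability at least $(m-n-14)/N\ge p/2$. The expected number of tests is at most $2n/p\le N/32$.

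While $|U|=k$, each rank is missed with conditional probability at most $(1-p/2)^k\le1/(1+kp/2)$. The expected number of misses during this period is at most $2/(kp)$. Summing over $k$ and both directions, the total number $X$ of misses has mean at most $4(1+\log n)/p$. By Markov's inequality, with probability at least $1/2$ there are at most $N/8$ tests and $X\le16(1+\log n)/p$. Condition on such an exploration.

Finally, forbid $\{r,r+1\}$ and all pairs joining $r$ or $r+1$ to a missed rank outside $Z$. There are at most $2X+1\le 2n$ forbidden pairs, and none has been required or tested. When they are revealed in turn, each lies in $G$ with conditional probability at most
$$\frac m{7N/8-2n-14}\le\frac{4p}3\le\frac23.$$
They are all absent with probability at least $e^{-3p(2X+1)}\ge n^{-O(1)}$.

In that case, both $r$ and $r+1$ are joined to every member of $Z$ above them. Their other upper neighbors lie in $U$, and so lie above $r+2\in Z$ in the transitive closure. The two ranks therefore have the same items above them. The same argument applies below, so they are twins. Given $G$, reviewers $j,j'$ receive $e,e'$ with probability at least $m^{-2}$.

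This proves $\mathbb P(E)\ge n^{-O(1)}$. The lemma follows from Step 3, (7) and (8). ∎

### 4.3 Proof of Corollary 1

Additive instances are $n$-regular. Apply Theorem 2 with $K=n$ and $h=\lceil2C(m/n)\log n\rceil$. If the first $m-h$ pairs form a connected graph, adding signed gaps along a spanning tree recovers the item values up to a common shift. Let $\delta$ sort these values.

A random graph with $\frac n2(\log n+\omega_n')$ edges is connected with probability tending to one if $\omega_n'\to\infty$. If $\omega_n'\to-\infty$, its number of isolated vertices tends to infinity in probability [ER59]. The first fact proves the first claim, since $h/m=O(\log n/n)$. The second fact proves the second claim, since the relative order of the unreviewed items is uniform given the data. ∎

### 4.4 Proof of Theorem 3

We construct a prior on instances under which scores are almost useless, and then a subset on which they are highly informative. A safe estimator cannot offset a gain on the subset by a loss elsewhere.

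**Step 1: A nearly uninformative prior.** Choose distinct primes $\ell_e\in(n,n^3]$, one for each rank pair $e=\{r<r'\}$. By the Chinese remainder theorem, there are positive integers $x_1<\dots<x_n\le n\prod_e\ell_e$ such that, for every $e$,
$$x_{r'}\equiv r\pmod{\ell_e},\qquad x_k\equiv k\pmod{\ell_e}\quad\text{for }k\ne r'.$$
The prime $\ell_e$ divides $\Delta_e=x_{r'}-x_r$ and no other such difference. Hence a product $\prod_e\Delta_e^{t_e}$ determines its exponents. Also $\log x_n=O(n^2\log n)$.

Let $L\ge n^4$ be an integer, and set $H=x_n^{NL}$. Independently draw each $t_{j,e}$ uniformly from $\{0,\dots,L-1\}$ and each $b_j$ uniformly from $[LH]$. Define
$$a_j=\prod_e\Delta_e^{t_{j,e}},\qquad f_j(x)=a_jx+b_j.$$

If reviewer $j$ holds the rank pair $e_j$, her gap is $a_j\Delta_{e_j}$. Her scores are therefore equivalent to her lower score together with the exponent vector
$$\big(t_{j,e}+\mathbf 1\{e=e_j\}\big)_e.\tag{9}$$
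These data lie in $\Omega=[(L+1)H]\times\{0,\dots,L\}^N$. Given $e_j$, they determine $b_j$ and all the $t_{j,e}$. Each value thus has probability at most $(1+1/L)^{N+1}/|\Omega|$.

Consequently, given the assignment and $\sigma^*$, the law of all the scores is at most
$$\Lambda=(1+1/L)^{m(N+1)}\le1+n^4/L$$
times the uniform law on $\Omega^m$. Any cardinal estimator becomes ordinal if it is given $\mathcal B$ and an independent uniform element of $\Omega^m$. Apply this comparison to the nonnegative rewards $\mathbf 1\{\text{output}=\sigma^*\}$ and $N-d(\text{output},\sigma^*)$. For every estimator, we obtain
$$\mathbb E_F[\text{gain}]\le\frac{\kappa n^4}L,\tag{10}$$
where $\kappa=P_0$ for the 0-1 loss and $\kappa=N$ for the Kendall-tau distance. All scores used in this argument lie in $[(L+2)H]$.

**Step 2: An informative subset.** Let $m'=\lceil m/2\rceil$. Fix $1\le w\le1/p$ and the blocks of Section 4.2, and set
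$$Q=\big\lceil n^3(2e^3/(pw))^n\big\rceil.$$
For each $j\le m'$ and each pair of blocks $\beta\le\beta'$, choose a coefficient $c_j(\beta,\beta')\in\mathbb Z_Q$. Write $c_{j,e}$ for the coefficient of the blocks containing the endpoints of $e$. Define the *checksum* of an instance by
$$\sum_{j\le m'}\sum_ec_{j,e}\,t_{j,e}\pmod Q.$$
Some checksum value has prior probability at least $1/Q$. Let $\mathcal M$ be the set of instances with that value.

Call a grading a *candidate* if it reverses none of the first $m'$ pairs. The candidates can be listed from the ordinal data, and they include the true grading. Define the *signature* of a candidate $\gamma$ by
$$\sum_{j\le m'}c_j\big(\gamma(\text{worse item of }j),\gamma(\text{better item of }j)\big)\pmod Q.$$

On $\mathcal M$, apply the checksum formula to the observed exponents (9) and subtract the known checksum. The result is $\sum_{j\le m'}c_{j,e_j}$, the signature of the true grading. The estimator $\delta$ chooses a candidate with this signature and orders each block arbitrarily.

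It finds the true grading unless another candidate has the same signature. This event does not depend on the instance. To bound its probability, choose the coefficients independently and uniformly.

- Some item is absent from the first $m'$ pairs with probability at most $n(1-2/n)^{m'}\le n^{-3}$.
- If no item is absent, any false candidate uses a different coefficient from the true grading for some reviewer. Their signatures then agree with probability $1/Q$.
- By Lemma 1(a), the expected number of candidates is at most $Q/n^3$.

Hence some fixed choice of coefficients makes the failure probability at most $2/n^3$. For this choice and every $F\in\mathcal M$,
$$R_{\rm KT}(\delta,F)\le n(w-1)+1/n,\qquad\text{and}\qquad R_{01}(\delta,F)\le2/n^3\ \text{ if }w=1.$$

**Step 3: Averaging.** Set $L=\lceil n^4e^n(1+Q\kappa)\rceil$. A safe estimator has nonnegative gain on every instance of the prior. By (10),
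$$\mathbb E[\text{gain}\mid F\in\mathcal M]\le Q\cdot\frac{\kappa n^4}L\le e^{-n}.$$
The scale is large enough once $K\ge(L+2)H$, and
$$\log\log\big((L+2)H\big)=\log(1+Q\kappa)+O(n).$$

For (a), take $w=1$. Lemma 1(b) gives $Q\kappa=QP_0\le e^{O(n)}$.

For (b), take $w=\lceil\alpha\varepsilon/(2p)\rceil\le1/p$. Then $n(w-1)\le\varepsilon D/2\le\varepsilon R_0$. Since $pw\ge\alpha\varepsilon/2$, we also have $\log(1+Q\kappa)=O(n\log(1/\varepsilon))$. ∎

## 5 Discussion

In this ranking problem, uniform dominance is compatible with the accuracy of any model, on every rating scale up to doubly exponential size. Beyond that size, it can cost essentially everything that the model offers. The models in our lower bound are artificial, and Theorem 2 explains why some such feature is needed: it already covers additive biases, and scale-and-shift biases with any realistic range of slopes.

Several questions remain. First, the constants in Theorem 2 are large, and it would be useful to bring the factor in part (b) close to one. Second, we do not know whether the transition in $(\log\log K)/n$ occurs at a sharp constant. Third, Theorem 1 needs no held-out reviews, and other specific models may admit equally direct estimators. Finally, with noisy scores the ordinal risk itself depends on the calibration functions, and our argument does not cover that case.

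## References

- [BD87] G. Box and N. Draper. *Empirical Model-Building and Response Surfaces*. Wiley, 1987.
- [Bic83] P. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.
- [BL96] L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.
- [Cov87] T. Cover. Pick the largest number. In *Open Problems in Communication and Computation*, 1987.
- [DKWS22] W. Ding, G. Kamath, W. Wang and N. Shah. Calibration with privacy in peer review. arXiv:2201.11308, 2022.
- [DS61] L. Dubins and E. Spanier. How to cut a cake fairly. *American Mathematical Monthly*, 1961.
- [ER59] P. Erdős and A. Rényi. On random graphs I. *Publicationes Mathematicae Debrecen*, 1959.
- [GST23] N. Gravin, E. Sun and Z. G. Tang. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. *FOCS*, 2023. arXiv:2204.01418.
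- [HL52] J. Hodges and E. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 1952.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- [MWR18] C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. *ALT*, 2018. arXiv:1710.10388.
- [Sta12] R. Stanley. *Enumerative Combinatorics*, Volume 1, second edition. Cambridge University Press, 2012.
- [SW73] D. Slepian and J. Wolf. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 1973.
- [TWBX21] S. Tan, J. Wu, X. Bei and H. Xu. Least square calibration for peer reviews. *NeurIPS*, 2021.
- [WS19] J. Wang and N. Shah. Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. *AAMAS*, 2019. arXiv:1806.05085.
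- [XLWZ26] Z. Xie, X. Li, G. Wang and D. Zhang. Aggregate-then-calibrate for human-centered assessment with theoretical guarantees. arXiv:2608.02455, 2026.
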